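# How Long Must an Attacker Listen? A Threshold for Learning Random Datasets from Federated Model Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based attacks on federated learning (FL) first estimate the clients' empirical data distribution from model updates, and their guarantee depends on the Wasserstein error of this estimate. We determine, up to one logarithmic factor, how long this phase must last on random data.

Let the clients hold $N=d^a$ uniformly random $d$-bit records, and let each epoch average $n=d^b$ independently sampled gradients that are affine in the data. Here $a>2$ is not an integer and $b>1$. The threshold is
$$T_*=\frac{N^2}{n}\Big(\frac nd\Big)^{\lceil a\rceil}.$$
After $o(T_*)$ epochs, no attacker's Wasserstein error is asymptotically smaller than if it had ignored the updates. This holds without added noise, under adaptive poisoning, and when the attacker already knows 99% of the records. For the quadratic loss, a passive and computationally unbounded attacker recovers every record after $O(T_*\log d)$ epochs.

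We extend both bounds to gradients with a fixed nonlinear feature map, given Gaussian noise and sufficiently large batches and datasets. We also construct a strongly convex task on which the same threshold governs the success of a listen-then-attack strategy.

## 1 Introduction

A malicious worker in an FL system sees the global model but not the other workers' data. Li, Sun and Zheng [10] proposed to bridge this gap by *distribution learning*. Their attackers apply gradient inversion [6] to consecutive global models, collect the reconstructed samples into a distribution $\widetilde P$, and train an attack policy in a simulator driven by $\widetilde P$. Their Theorem 1 bounds the loss in attack performance by a multiple of $\delta$, provided that $\widetilde P$ is within 1-Wasserstein distance $\delta$ of every benign worker's empirical distribution. By convexity, this requires $W_1(\widetilde P,\widehat P)\le\delta$ for the pooled benign data $\widehat P$.

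That analysis takes $\delta$ as given. The length of the learning phase is a hyperparameter, and stronger inversion methods are suggested for large batches. We ask how far any such improvement can go.

Averaging $n$ samples damps the signal in each successive moment of the data by a further factor of $\sqrt n$. Low-order moments leak quickly, but there are too few of them to describe the dataset. The attacker must wait for the first moment tensor that has more entries than the dataset has bits. The waiting time therefore jumps by a factor of $n/d$ each time $N$ passes a power of $d$.

For example, take $N=d^{2.5}$ and $n=d^{1.5}$. Every record has entered an update after $O(d\log d)$ epochs, yet the Wasserstein error does not begin to fall until order $d^5=N^2$ epochs.

**Our contributions.** We work with uniformly random records, fixed gradient features, batches polynomially larger than the feature dimension, and datasets polynomially larger than its square. First, we prove a lower bound for every distribution learner (Theorem 1). It needs no noise for affine gradients, and it assumes Gaussian noise for general features. Second, we match it up to a factor of $\log d$ for polynomial features of every fixed degree (Theorem 2). Third, we give a task satisfying the loss assumptions of [10] on which the threshold applies to the attack itself (Theorem 3).

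## 2 Related Work

**Reconstruction from gradients.** Gradient inversion is used inside both attacks [10] and later defenses [11]. Wang, Lee and Lei [15] provably reconstruct a batch from the gradient of a sufficiently wide network by tensor decomposition. We study the opposite regime, where the batch is too large to invert and information must accumulate over epochs.

The closest limits on leakage that we know are of two kinds. Elkordy et al. [5] bound the mutual information leaked by secure aggregation in one round and add the bounds over rounds. Balle, Cherubin and Hayes [1] derive reconstruction bounds from differential privacy, against an adversary who knows all records but one. On our quadratic task, that adversary succeeds after $O(N^2\log d/n)$ epochs, by estimating each coordinate of the mean to within $1/(2N)$. No guarantee that covers such an adversary can last longer. Our bound exceeds this limit by a factor of order $(n/d)^{\lceil a\rceil}/\log d$.

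**Estimation from sums and moments.** Linton and Whang [12] and Duval and Kappus [4] estimate a one-dimensional density from sums of independent copies. The principle that the first informative moment sets the sample complexity is known from Gaussian mixtures [16] and orbit recovery [2]. We borrow it, together with the expansion of a likelihood ratio in moments. Those models have external Gaussian noise. In our noiseless case, the only randomness that hides a record comes from the same finite dataset, which is reused in every epoch. We handle this with a second-moment argument in the spirit of random subset sums [9] and Hoeffding's averaging argument for U-statistics [8].

## 3 Approach Overview

**Federated learning.** The benign data are $D=(x_1,\dots,x_N)$ with $x_i\in\{\pm1\}^d$. Let $z_i=x_i/\sqrt d$, and let $\widehat P$ be the empirical distribution of these unit vectors. In each epoch, the server takes one gradient step that linearly combines the average of $n$ benign sample gradients with the attackers' updates. In the notation of [10], $n$ is the minibatch size $B$ times the number of participating benign workers.

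**Assumption 1.** *The records are independent and uniform. Given $D$, all benign samples in all epochs are drawn independently and uniformly from $D$.*

The sampling condition holds when workers draw from a common pool, as they do in the simulator of [10]. It also holds for equal disjoint local datasets when $B=1$ and workers are sampled with replacement.

**Assumption 2.** *The gradient is $\nabla_\theta\ell(\theta;x)=u(\theta)+A(\theta)\Phi(x)$, where $\Phi:\{\pm1\}^d\to\mathbb R^p$ is fixed and $p=\Theta(d^r)$ for a fixed integer $r\ge1$. One of the following holds.*

- *(A) Affine and noiseless: $\Phi(x)=x$, so $p=d$ and $r=1$.*
- *(B) General and noisy: $\|\Phi(x)\|^2\le p$ and $\|A(\theta)\|_{\rm op}\le1$. Independent $\mathcal N(0,I/n)$ noise is added to the benign average in each epoch.*

Case (A) includes mean estimation and exponential families with sufficient statistic $x$. After scaling, case (B) includes least squares on frozen features and gradients that are polynomial in the data. Its noise has the size of the minibatch noise of a unit-variance feature.

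**Assumption 3.** *$N=\lceil d^a\rceil$ and $n=\lceil d^b\rceil$ for fixed $a>2r$ and $b>r$, and $(a+1)/r$ is not an integer.*

All limits are as $d\to\infty$. Constants $C$ may depend on the fixed parameters but not on $d$.

**Threat model.** The attackers know the training algorithm and the records $x_1,\dots,x_m$. They see every global model for $T$ epochs and may send arbitrary adaptive updates. They then output a distribution $\widetilde P$ on $\mathbb R^d$. Their computation is unrestricted.

**Reduction to batch sums.** Let $S_t$ be the sum of $\Phi$ over the benign samples of epoch $t$, plus $\mathcal N(0,nI_p)$ noise in case (B). The benign contribution to the update can be generated as $u(\theta)+A(\theta)S_t/n$, plus independent $\mathcal N(0,(I-AA^\top)/n)$ noise in case (B). Hence the attackers' view is a function of $x_1,\dots,x_m$, the sums $S_1,\dots,S_T$, and independent randomness. Given $D$, the sums are i.i.d. with a law $\mu_D$ that poisoning cannot change.

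## 4 The Length of the Distribution Learning Phase

Define
$$k=\Big\lceil\frac{a+1}{r}\Big\rceil\ge3,\qquad T_*=\frac{N^2d\,n^{k-2}}{p^k}.$$
Thus $k$ is the first order for which $p^k\gg Nd$. For $p=d$, this is the threshold in the abstract.

### 4.1 A lower bound for every learner

Without any updates, the attackers achieve error at most $1-m/N$. They keep their own records and put the remaining mass at the origin.

**Theorem 1.** *Under Assumptions 1–3, for every attack strategy, every $T$ and every $0\le m\le N$,*
$$\mathbb E\,W_1(\widetilde P,\widehat P)\ \ge\ 1-\frac mN-C\sqrt{\frac{T}{T_*}}-o(1).$$
*The $o(1)$ term does not depend on the strategy, $T$ or $m$.*

The proof is in Appendix C. We give the attackers all moments of order below $k$ to high precision, which costs $o(Nd)$ bits. We then show that each epoch reveals only $O(Nd/T_*)$ further bits.

In case (A), the theorem also applies to individual workers' messages. Suppose that $w$ benign workers each send a minibatch gradient, with $B=\lceil d^b\rceil$. Applying the theorem with $n=B$ and $wT$ observations covers every aggregation rule, and also a curious server.

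### 4.2 A matching learner

Let $\Phi_r(x)$ list all multilinear monomials of degrees $1,\dots,r$, so that $\Phi_1(x)=x$.

**Theorem 2.** *Let $\ell(\theta;x)=\frac12\|\theta-\Phi_r(x)\|^2$, with or without the noise of case (B), and let Assumptions 1 and 3 hold. If $T\ge CT_*\log d$, then a passive attacker with $m=0$ can output $\widetilde P=\widehat P$ with probability $1-o(1)$.*

The learner estimates the moment polynomial of degree $kr$ and lists its high local maxima on the cube. It runs in exponential time. See Appendices B and D.

## 5 Impact of the Threshold on Attack Performance

Theorem 1 shows that the guarantee of [10] cannot be invoked with a nontrivial $\delta$ before order $T_*$ epochs. On many tasks a good attack needs much less than Wasserstein accuracy. The next example shows that this cannot be true of all tasks covered by that guarantee.

A *listen-then-attack* strategy sends zero updates for $T$ epochs and then attacks. Its *performance loss* is the expected final empirical loss under an optimal attack that knows $D$, minus that under the strategy.

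**Theorem 3.** *Let Assumptions 1 and 3 hold with $r=1$, let $m=0$, and set $T_*=(N^2/n)(n/d)^{\lceil a\rceil}$. There is a noiseless task with $O(Nd)$ parameters and one norm-bounded attack step such that:*

1. *On its convex domain, the loss is Lipschitz, twice continuously differentiable, strongly convex and smooth in the parameters. The loss and its gradient are Lipschitz in the data. All constants are absolute.*
2. *If $T=o(T_*)$, every listen-then-attack strategy has performance loss at least $1/64-o(1)$.*
3. *If $T\ge CT_*\log d$, some such strategy has performance loss $o(1)$.*

The proof is in Appendix E. While the attackers listen, the gradient of a single sample determines that sample exactly. The obstacle is therefore aggregation alone.

## 6 Conclusion

In the regime studied here, no inversion method can shorten distribution learning below order $T_*$ epochs, and a further logarithmic factor suffices to expose the whole dataset for the losses of Theorem 2. Our results are asymptotic. They do not cover networks that learn their features or have more features than batch samples, so they do not contradict the experiments of [10]. We leave open whether the noise in case (B) can be dropped for polynomial features, and what polynomial-time attackers can achieve.

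# Appendix

## A Broader Impact

Theorem 1 concerns reconstruction of a constant fraction of a random dataset. It is not a differential privacy guarantee, and it does not protect a record from an attacker who knows all the others.

## B Algorithm

Put $h=kr$ and $\mathcal Q=\{\pm1/\sqrt d\}^d$. With $z$ uniform on $\mathcal Q$, define
$$G(u)=\sum_{i=1}^N\big(\langle u,z_i\rangle^h-\mathbb E\langle u,z\rangle^h\big),\qquad G^-(u)=\sum_{i=1}^N\langle u,z_i\rangle^{h-1}.$$
Appendix D specifies the constant $\rho$ and the estimators.

**Algorithm 1 (Distribution learning from moments).**

1. Recover $S_1,\dots,S_T$ from consecutive global models.
2. Keep each $u\in\mathcal Q$ whose estimate of $G(u)$ is at least $1-\rho^2/8$.
3. Discard $u$ unless the estimate of $G(u)-G(u')$ is positive for every $u'\in\mathcal Q$ with $0<\|u-u'\|\le\rho$.
4. If $h$ is even, discard $u$ unless the estimate of $G^-(u)$ is positive.
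5. Output the uniform distribution on the remaining points.

## C Proof of Theorem 1

### C.1 Preliminaries

Throughout, $d$ is large. A quantity is *negligible* if it is $O(d^{-c})$ for every $c$. Let $U$ be uniform on $\{\pm1\}^d$, and let $F_D$ be the empirical law of $\Phi(x_1),\dots,\Phi(x_N)$. Write $*$ for convolution. Set
$$\sigma^2=\frac{Nd}{T_*}=\frac{p^2}{N}\Big(\frac pn\Big)^{k-2}.$$
By Assumption 3, $\sigma=\Theta(d^{-c_1})$ for some $c_1>0$.

For $q\ge2$ and probability densities $\mu,\mu'$, define
$$\Delta_q(\mu,\mu')=\Big(\int|\mu^{1/q}-\mu'^{1/q}|^q\Big)^{1/q}.$$
This is a metric, and $\Delta_q^q\le2\,\mathrm{TV}$. The function $|t^{1/q}-1|^q$ has the increasing derivative $\operatorname{sign}(t-1)|1-t^{-1/q}|^{q-1}$. Hence $\Delta_q^q$ is an $f$-divergence, and convolving both arguments with the same law cannot increase it.

We use three standard inequalities.

- **Hypercontractivity** [14]. A polynomial $g$ of degree $j$ in independent uniform signs or standard Gaussians satisfies $\|g\|_q\le q^{j/2}\|g\|_2$.
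- **Marcinkiewicz–Zygmund.** Centered i.i.d. vectors in a Hilbert space satisfy $\|\sum_{i\le N}X_i\|_{L^q}\le C_q\sqrt N\|X_1\|_{L^q}$.
- **Donsker–Varadhan.** $\mathbb Eg(X,V)\le I(X;V)+\log\mathbb Ee^{g(X',V)}$, where $X'$ is a copy of $X$ independent of $V$.

### C.2 The dataset supplies its own noise

The first lemma says that half a batch from a typical fixed dataset contains, in distribution, a sum of $\Omega(n)$ fresh uniform records.

**Lemma 1.** *In case (A), there are integers $n'\le(n-1)/2$ and $v\in[n/20,n]$, and probability measures $\kappa_D$, such that*
$$\varepsilon_D=\mathrm{TV}\big(F_D^{*n'},\,U^{*(v-1)}*\kappa_D\big)$$
*has negligible expectation.*

*Proof.* Fix $\gamma>0$ with $1+2\gamma\le b$ and $2+4\gamma\le a$, and put $s=\lceil d^{1+\gamma}\rceil$.

*Step 1: overlapping sums.* Let $Y,Y'$ each be a sum of $s$ independent uniform records, with exactly $j$ records in common. For $y$ in the support of $U^{*s}$, define
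$$R_j(y)=\frac{\Pr(Y=Y'=y)}{U^{*s}(y)^2}.$$
Conditioning on the common records shows that $R_j(y)$ is the squared $L^2$ norm of their conditional density given $Y=y$, taken relative to the uniform law. This density factorizes over the $d$ coordinates. We claim that, outside a set of negligible $U^{*s}$-measure,
$$R_j(y)\le e^{3j}\quad\text{for all }0\le j\le s.\tag{1}$$

Suppose first that $j\le s/d$. In coordinate $c$, the common signs are drawn without replacement from $s$ signs with sum $y_c$. Their mass function is at most that of sampling with replacement, multiplied by
$$\frac{s^j}{s(s-1)\cdots(s-j+1)}\le e^{j^2/s}.$$
The density for sampling with replacement has squared norm $(1+y_c^2/s^2)^j$. Therefore
$$R_j(y)\le\exp\big(2dj^2/s+j\|y\|^2/s^2\big).$$
This gives (1) for these $j$ when $\|y\|\le s$, which fails with probability at most $2de^{-s/(2d)}$.

Now suppose that $j>s/d$. Given the sum of $s$ signs, the conditional mean of a product of $i$ of them is the average of all $\binom si$ such products. Its second moment is $1/\binom si$. Parseval's identity gives
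$$\mathbb E_{y\sim U^{*s}}R_j(y)=\Big(\sum_{i=0}^j\frac{\binom ji}{\binom si}\Big)^d=\Big(\frac{s+1}{s+1-j}\Big)^d\le(s+1)^{jd/s}\le2^j.$$
The first inequality uses convexity of $-\log(s+1-j)$ in $j$. By Markov's inequality, (1) fails for some $j>s/d$ with probability at most $\sum_{j>s/d}(2/e^3)^j$. This is negligible, which proves the claim.

*Step 2: a pointwise lower bound.* Fix $y$ satisfying (1). Let $Z_y$ be the fraction of $s$-subsets of the $N$ records that sum to $y$, divided by $U^{*s}(y)$. Let $Z_y^0$ be the same statistic for $N_0=21s^2$ records. Then $\mathbb EZ_y^0=1$.

Two random $s$-subsets of $[N_0]$ share $j$ elements with probability at most $(s^2/N_0)^j/j!$. By (1),
$$\mathbb E(Z_y^0)^2\le\exp(e^3/21)\le3.$$

Put $g=\lfloor N/N_0\rfloor\ge d^\gamma$. The statistic $Z_y$ is an average, over orderings of the records, of the mean of $g$ independent copies of $Z_y^0$. Jensen's inequality and $e^{-t}\le1-t+t^2/2$ give
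$$\mathbb Ee^{-gZ_y/6}\le\big(\mathbb Ee^{-Z_y^0/6}\big)^g\le e^{-g/8}.$$
Hence $\Pr(Z_y\le1/2)\le e^{-g/24}$.

Among $s$ draws from $D$, the indices are distinct with probability at least $1/2$. So $F_D^{*s}(y)\ge\frac12Z_yU^{*s}(y)$. It follows that $F_D^{*s}\ge\frac14U^{*s}$ outside a set whose $U^{*s}$-measure $e_D$ has negligible expectation. Consequently, $F_D^{*s}$ is within total variation $e_D$ of $\frac14U^{*s}+\frac34\kappa'_D$ for some probability measure $\kappa'_D$.

*Step 3: many blocks.* Put $J=\lfloor(n-1)/(2s)\rfloor\ge d^\gamma/3$. Among $J$ independent draws from this mixture, at least $J/8$ use the first component, except with probability $e^{-J/32}$. Take $n'=Js$ and $v=1+s\lceil J/8\rceil$. Then $\varepsilon_D\le Je_D+e^{-J/32}$ for a suitable $\kappa_D$. ∎

### C.3 Distance between batch distributions

Let $M_j(D)=\frac1N\sum_i\Phi(x_i)^{\otimes j}$. Let $M$ consist of the entries of $M_1,\dots,M_{k-1}$, rounded to multiples of $d^{-c_0}$. Choose the constant $c_0$ so that datasets with the same $M$ satisfy
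$$\|M_j(D)-M_j(D')\|_F\le\sigma/n\qquad(j<k).$$
Since $r(k-1)<a+1$, the entropy of $M$ satisfies
$$H(M)\le Cp^{k-1}\log d=o(Nd).\tag{2}$$
Let $D'$ be a conditionally independent copy of $D$ given $M$. Marginally, it is also a uniform dataset.

**Lemma 2.** *For every fixed $q\ge2$, $\ \mathbb E\Delta_q(\mu_D,\mu_{D'})^q\le C_q\sigma^q$.*

*Proof.* In case (A), take $v$ from Lemma 1, $\nu=U^{*(v-1)}$ and $\bar\nu=U^{*v}$. In case (B), take $v=n$ and $\nu=\bar\nu=\mathcal N(0,nI_p)$. The density $L_D$ of $F_D*\nu$ relative to $\bar\nu$ is, respectively,
$$\frac1N\sum_i\prod_{c=1}^d\Big(1+\frac{x_{ic}y_c}{v}\Big),\qquad\frac1N\sum_i\exp\Big(\frac{\langle y,\Phi(x_i)\rangle}{v}-\frac{\|\Phi(x_i)\|^2}{2v}\Big).$$
Expand the first in monomials and the second in Hermite polynomials. In both cases,
$$L_D=1+\sum_{j\ge1}\mathcal H_j[M_j(D)].$$
Here $\mathcal H_j$ is linear, and $\mathcal H_j[X]$ is a polynomial of degree $j$ in the signs or Gaussians underlying $\bar\nu$. By orthogonality, its $L^2(\bar\nu)$ norm is at most $v^{-j/2}\|X\|_F$. Hypercontractivity gives
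$$\|L_D-L_{D'}\|_{L^q(\bar\nu)}\le\sum_{j\ge1}(q/v)^{j/2}\|M_j(D)-M_j(D')\|_F.$$

The terms with $j<k$ contribute $O(\sigma/n)$. For $j\ge k$, compare both tensors with their common unconditional mean. Marcinkiewicz–Zygmund then bounds the $L^q$ norm of their difference by $C_qp^{j/2}/\sqrt N$. Since $p/v\to0$, the resulting series is at most $C_q(p/n)^{k/2}/\sqrt N=C_q\sigma/n$. Thus
$$\mathbb E\|L_D-L_{D'}\|_{L^q(\bar\nu)}^q\le C_q(\sigma/n)^q.$$

The same expansion gives $\|L_D-1\|_{L^{q'}(\bar\nu)}\le C_{q'}\sqrt{p/n}$ for every fixed $q'\ge2$ and every $D$. So $\bar\nu(L_D<1/2)$ is negligible. For $\alpha,\beta\ge0$,
$$|\alpha^{1/q}-\beta^{1/q}|^q\le2^{q-1}|\alpha-\beta|^q+\mathbf 1\{\alpha<1/2\},$$
as one checks by considering whether $\max(\alpha,\beta)\ge1/2$. Therefore
$$\mathbb E\Delta_q(F_D*\nu,F_{D'}*\nu)^q\le C_q(\sigma/n)^q.\tag{3}$$

Now replace the $n$ samples from $D$ by samples from $D'$, one at a time. In case (B), the summands shared by two consecutive hybrids include the noise $\nu$. In case (A), they include $n'$ samples from one of the two datasets. By Lemma 1, their sum is then within total variation $\varepsilon_D+\varepsilon_{D'}$ of a law with convolution factor $\nu$. The triangle inequality and data processing give
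$$\Delta_q(\mu_D,\mu_{D'})\le n\Big[\Delta_q(F_D*\nu,F_{D'}*\nu)+2(2\varepsilon_D+2\varepsilon_{D'})^{1/q}\Big],$$
where $\varepsilon_D=0$ in case (B). Take $q$-th moments and apply (3). ∎

### C.4 From batch distributions to information

**Lemma 3.** $I(D;S_1,\dots,S_T)\le o(Nd)+CT\sigma^2$.

*Proof.* There is a probability measure $\lambda$ with $\mu_D\le e^{np}\lambda$ for every $D$. In case (A), take the uniform law on the $(n+1)^d$ possible sums. In case (B), take $\mathcal N(0,2nI_p)$. The density of $\mathcal N(c,nI_p)$ relative to it is at most $2^{p/2}e^{\|c\|^2/(2n)}$, and every batch sum $c$ has $\|c\|^2\le n^2p$.

Put $Q=(1-e^{-d})\mu_{D'}+e^{-d}\lambda$, and write
$$\mathrm{KL}(\mu_D\|Q)=\int\varphi(\mu_D/Q)\,dQ,\qquad\varphi(t)=t\log t-t+1.$$
For $t\le4$ we have $\varphi(t)\le C(\sqrt t-1)^2$. On the set where $\mu_D>4Q$, we have $\mu_D>2\mu_{D'}$. This set therefore has $\mu_D$-measure at most $(1-2^{-1/q})^{-q}\Delta_q(\mu_D,\mu_{D'})^q$. Also, $\log(\mu_D/Q)\le np+d$ everywhere. Hence
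$$\mathrm{KL}(\mu_D\|Q)\le C\Delta_2(\mu_D,\mu_{D'})^2+Ce^{-d}+C_q(np+d)\Delta_q(\mu_D,\mu_{D'})^q.$$
Fix $q$ so large that $(np+d)\sigma^{q-2}\to0$. By Lemma 2, the right side has expectation at most $C\sigma^2$.

Given $M$, the dataset $D'$ is independent of $(D,S_1)$. Thus
$$I(D;S_1\mid M)=I(D;S_1\mid M,D')\le\mathbb E\,\mathrm{KL}(\mu_D\|Q)\le C\sigma^2.$$
The sums are i.i.d. given $D$, so $I(D;S_1,\dots,S_T)\le H(M)+T\,I(D;S_1\mid M)$. Now use (2). ∎

### C.5 From information to Wasserstein error

**Lemma 4.** *Let $\widetilde P$ be a distribution on the unit ball computed from the attackers' view. Let $\pi_i\le2N\widetilde P$ be probability measures, which may also depend on $D$. Then*
$$\frac1N\sum_{i>m}\mathbb E\int\langle z_i,y\rangle\,\pi_i(dy)\le C\sqrt{T/T_*}+o(1).$$

*Proof.* Let $V$ be the view, and put $\mathcal I=I(D;S_1,\dots,S_T)$. The records are independent, so $I(x_{m+1},\dots,x_N;V)\le\mathcal I$. For $t>0$, define
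$$g(z)=\log\int e^{td\langle z,y\rangle}\widetilde P(dy).$$
A fresh uniform $z\in\mathcal Q$ satisfies $\mathbb E[e^{g(z)}\mid V]\le e^{t^2d/2}$. Donsker–Varadhan therefore gives
$$\mathbb E\sum_{i>m}g(z_i)\le\mathcal I+Nt^2d/2.$$
By Jensen's inequality, $g(z_i)\ge td\int\langle z_i,y\rangle\pi_i(dy)-\log(2N)$. Optimizing over $t$ bounds the quantity in the lemma by
$$\sqrt{\frac{2\mathcal I}{Nd}+\frac{2\log(2N)}d}.$$
Apply Lemma 3 and $\sigma^2=Nd/T_*$. ∎

*Proof of Theorem 1.* Projecting $\widetilde P$ onto the unit ball cannot increase its error. Write an optimal coupling as $\frac1N\sum_i\delta_{z_i}\otimes\pi_i$, so that $\pi_i\le N\widetilde P$. Since $\|z_i-y\|\ge1-\langle z_i,y\rangle$, keeping only the terms $i>m$ and applying Lemma 4 proves the theorem. ∎

## D Proof of Theorem 2

### D.1 Preliminaries

Assumption 3 gives $h=kr>a+1>3$. In particular, $N/d^{h-1}$ is polynomially small. We use three further standard results.

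- **Rosenthal.** Centered i.i.d. variables satisfy $\|\sum_{i\le n}X_i\|_q\le C_q(\sqrt n\|X_1\|_2+n^{1/q}\|X_1\|_q)$ for $q\ge2$.
- **Restricted isometry** [3]. For fixed $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that the following holds with probability $1-o(1)$. For all $w$ and all $J\subseteq[N]$ with $|J|\le c_\epsilon d/\log N$, we have $\sum_{j\in J}\langle w,z_j\rangle^2\le(1+\epsilon)\|w\|^2$.
- **Median of means** [13]. Split $T'$ i.i.d. variables of variance at most $V$ into $L\le T'$ blocks. With probability at least $1-e^{-L/8}$, the median of the block means has error at most $C\sqrt{VL/T'}$.

### D.2 The records are the peaks of the moment polynomial

Let $\mathcal Z=\{z_1,\dots,z_N\}$ if $h$ is odd, and $\mathcal Z=\{\pm z_1,\dots,\pm z_N\}$ if $h$ is even.

**Lemma 5.** *There is a constant $\rho\in(0,1)$ such that, with probability $1-o(1)$, the points $\pm z_i$ are all distinct and the following hold uniformly.*

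1. *$G(z)=1+o(1)$ for $z\in\mathcal Z$.*
2. *$G(u)\le1-\rho^2/4$ for $u\in\mathcal Q$ at distance more than $\rho$ from $\mathcal Z$.*
3. *$G(z)-G(u)\ge\|z-u\|^2/4$ for $z\in\mathcal Z$ and $u\in\mathcal Q$ with $\|z-u\|\le\rho$.*
4. *If $h$ is even, $G^-(\pm z_i)=\pm1+o(1)$.*

*Proof.* Each event used below has probability $1-o(1)$. By Hoeffding's inequality,
$$\max_{i\ne j}|\langle z_i,z_j\rangle|\le C\sqrt{\log d/d}.\tag{4}$$
This gives distinctness.

Choose $\xi>0$ so small that $d^{h\xi}\sqrt{N\log d/d^{h-1}}\to0$, and put $\tau=d^{\xi-1/2}$. Let $g(t)$ be the $h$-th power of $t$ after clipping $t$ to $[-\tau,\tau]$. Apply Hoeffding's inequality on a $1/(Nd)$-net of the ball of radius 2. This gives
$$\sup_{\|u\|\le2}\Big|\sum_jg(\langle u,z_j\rangle)-N\,\mathbb Eg(\langle u,z\rangle)\Big|\le C\tau^h\sqrt{Nd\log d}+o(1)=o(1).$$
Clipping changes the expectation negligibly. Write $t_j=\langle u,z_j\rangle$ and $J(u)=\{j:|t_j|>\tau\}$. Uniformly for $\|u\|\le2$,
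$$G(u)=\sum_{j\in J(u)}\big(t_j^h-g(t_j)\big)+o(1).\tag{5}$$
Each summand lies between $0$ and $t_j^h$.

Apply restricted isometry with $\epsilon=\rho^2/8$. Any $\lceil5/\tau^2\rceil$ elements of $J(u)$ would have $\sum t_j^2>5>(1+\epsilon)\|u\|^2$, a contradiction. Hence $|J(u)|\le5d^{1-2\xi}$, and restricted isometry applies to $J(u)$ itself.

For $u$ as in item 2, every point of $\mathcal Z$ has inner product at most $1-\rho^2/2$ with $u$. By (5),
$$G(u)\le(1+\rho^2/8)(1-\rho^2/2)+o(1)\le1-\rho^2/4.$$

Next, let $G_i$ be $G$ without its $i$-th summand. Equation (5) holds for $G_i$ with index $i$ omitted. By (4), $J(z_i)=\{i\}$, so $G_i(z_i)=o(1)$. This proves item 1, using that $G$ is even when $h$ is even.

Let $u=z_i+w$ for any real vector $w$ with $\|w\|\le\rho$. For $j\ne i$ we have $|t_j|\le\rho+o(1)$, and
$$\sum_{j\in J(u)\setminus\{i\}}t_j^2\le C|J(u)|\frac{\log d}d+2(1+\epsilon)\rho^2\le3\rho^2.$$
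Thus $|G_i|\le4\rho^3$ on this ball. On any diameter of the ball, rescaled to $[-1,1]$, the function $G_i$ is a polynomial of degree at most $h$. Its coefficients are therefore at most $C_h\rho^3$ in absolute value. It follows that
$$|G_i(z_i+w)-G_i(z_i)-\langle\nabla G_i(z_i),w\rangle|\le C_h\rho\|w\|^2.$$
Fix $\rho$ so that $C_h\rho\le1/8$.

Given $z_i$, each coordinate of $\nabla G_i(z_i)$ is a sum of $N-1$ centered i.i.d. terms. Their $L^q$ norms are $O(d^{-h/2})$ for every fixed $q$. Marcinkiewicz–Zygmund with large $q$ and a union bound give
$$\max_i\|\nabla G_i(z_i)\|_\infty\le d^\xi\sqrt{N/d^h}=o(d^{-1/2}).$$
If $z_i+w\in\mathcal Q$, then $\|w\|_1=\sqrt d\,\|w\|^2/2$. So the linear term is $o(1)\|w\|^2$.

Finally, $\mathbb E\langle u,z\rangle^h$ is constant on $\mathcal Q$. The $i$-th summand of $G$ therefore decreases by $1-(1-\|w\|^2/2)^h\ge\|w\|^2/2$. This proves item 3.

For item 4, the terms $\langle z_i,z_j\rangle^{h-1}$ with $j\ne i$ are centered and independent given $z_i$. The same moment argument bounds their sum by $d^\xi\sqrt{N/d^{h-1}}=o(1)$. ∎

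### D.3 Estimating moments from batch sums

For a function $f$ on the cube, $\|f\|_2$ denotes its $L^2(U)$ norm.

**Lemma 6.** *There is a real statistic $Y(f_1,\dots,f_k)$, computed from $k$ epochs and multilinear in polynomials $f_i$ of degree at most $r$, with the following property. With probability $1-o(1)$ over $D$, for all such polynomials,*
$$\mathbb E[Y\mid D]=\frac1N\sum_{j=1}^N\prod_{i=1}^kf_i(x_j),\qquad\mathbb E[Y^2\mid D]\le Cn^{k-2}\prod_{i=1}^k\|f_i\|_2^2.$$

*Proof.* The empirical second-moment matrix of $(1,\Phi_r)$ has expected squared Frobenius distance at most $(p+1)^2/N=o(1)$ from the identity. Condition on a dataset for which its operator norm is at most 2.

From $S_t$ we can compute the batch sum $S_t(f)$ of any polynomial $f$ of degree at most $r$. If noise is present, this sum includes Gaussian noise of known variance at most $n\|f\|_2^2$. Since $\|f\|_\infty\le\sqrt{p+1}\,\|f\|_2$ and $p<n$, Rosenthal's inequality gives
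$$\|S_t(f)-\mathbb ES_t(f)\|_q\le C_q\sqrt n\,\|f\|_2.\tag{6}$$

We estimate cumulants by Good's formula [7]. For $j\ge2$, take $j$ epochs and put
$$W(f)=\sum_{t=1}^je^{2\pi\mathrm it/j}S_t(f).$$
Cumulants are multilinear and add over independent summands. So the joint cumulants of $W(f_1),\dots,W(f_j)$ of orders $1,\dots,j-1$ vanish. Consequently,
$$\frac1{jn}\prod_{i=1}^jW(f_i)$$
is unbiased for the joint cumulant of $f_1,\dots,f_j$ under the empirical law. When $j=2$ and noise is present, we subtract its known contribution. By (6) and Hölder's inequality, this estimator has second absolute moment at most $Cn^{j-2}\prod_i\|f_i\|_2^2$. For $j=1$, use $S_t(f)/n$, whose second moment is at most $C\|f\|_2^2$.

A joint moment is the sum, over partitions of $[k]$, of the products of the cumulants of the blocks. For each partition, estimate its blocks from disjoint epochs and multiply. Sum over partitions and take the real part. The result is unbiased. Its second moment obeys the stated bound because the block sizes $j$ of any partition satisfy $\sum(j-2)_+\le k-2$. ∎

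### D.4 Exact recovery

*Proof of Theorem 2.* The benign average gradient is $\theta-S_t/n$, so the attacker can recover $S_t$. Condition on a dataset satisfying Lemmas 5 and 6.

For unit vectors $u,u'$, hypercontractivity and Hölder's inequality give
$$\|\langle u,\cdot\rangle^r\|_2\le C,\qquad\|\langle u,\cdot\rangle^r-\langle u',\cdot\rangle^r\|_2\le C\|u-u'\|.$$
Apply Lemma 6 with every $f_i=\langle u,\cdot\rangle^r$, multiply by $Nd^{-h/2}$, and subtract the known centering term. This estimates $G(u)$ without bias. The variance of a difference is bounded by changing one argument of $Y$ at a time. For $G^-$, lower one exponent to $r-1$ and multiply by $Nd^{-(h-1)/2}$ instead.

We have $\lfloor T/k\rfloor$ independent copies of each statistic. Apply median of means separately to each target below, with an odd number of blocks. Here $t=d\|u-u'\|^2/4$ is the Hamming distance.

| Target | Variance bound | Blocks | Error bound |
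|---|---|---|---|
| $G(u)$ | $CT_*/d$ | $\Theta(d)$ | $C\sqrt{T_*/T}$ |
| $G(u)-G(u')$ | $C\lVert u-u'\rVert^2T_*/d$ | $\Theta(t\log d)$ | $C\lVert u-u'\rVert^2\sqrt{T_*\log d/T}$ |
| $G^-(u)$ | $CT_*$ | $\Theta(\log d)$ | $C\sqrt{T_*\log d/T}$ |

There are enough copies because $T_*\ge d$. We need the first bound at all $2^d$ points of $\mathcal Q$. We need the second only for $u\in\mathcal Z$, which gives at most $2Nd^t$ pairs at distance $t$. We need the third only on $\mathcal Z$. With large enough constants in the block counts, all these bounds hold together with probability $1-o(1)$.

For $T\ge CT_*\log d$ with $C$ large, the three errors are at most $o(1)$, $\|u-u'\|^2/8$ and $1/2$, respectively. By Lemma 5, every point of $\mathcal Z$ passes steps 2 and 3 of Algorithm 1.

Any other point $u$ that passes step 2 is within $\rho$ of some $z\in\mathcal Z$. The estimate of $G(z)-G(u)$ is positive, and the estimate of $G(u)-G(z)$ is its negative. So $u$ fails step 3. If $h$ is even, step 4 keeps exactly $z_i$ from each pair $\pm z_i$. The output is $\widehat P$. ∎

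## E Proof of Theorem 3

For each of the $2^{Nd}$ normalized datasets $E\in\mathcal Q^N$, choose a unit vector $v_E\in\mathbb R^{d'}$, so that distinct datasets have $\langle v_E,v_{E'}\rangle\le1/8$. Random normalized sign vectors achieve this with $d'=O(Nd)$.

The model is $\theta=(w,y)\in\mathbb R^d\times\mathbb R^{d'}$ with $\|w\|,\|y\|\le1$. For $\|z\|\le1$, define
$$\ell(w,y;z)=\tfrac12\|w-z\|^2+\tfrac12\|y\|^2+\sum_E\psi(\langle y,v_E\rangle)\,\phi_E(z),$$
where
$$\psi(t)=(t-3/4)_+^3,\qquad\phi_E(z)=(1-\operatorname{dist}(z,E))_+.$$
Training starts at the origin, with effective step size in $(0,1]$. In the attack step, the attackers may add any $(0,y)$ with $\|y\|\le1$ to the next model.

*Item 1.* At most one term of the sum is active. Indeed, two active terms would give $\|v_E+v_{E'}\|>3/2$, and hence $\langle v_E,v_{E'}\rangle>1/8$. Each $\phi_E$ is 1-Lipschitz with values in $[0,1]$, and $\psi$ is $C^2$ with $0\le\psi''\le3/2$ on $[-1,1]$. So the Hessian lies between $I$ and $\frac52I$, and the Lipschitz constants are absolute.

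*Item 2.* While the attackers listen, $y=0$ and the sample gradient is $(w-z,0)$. This is case (A).

The attack does not affect the final $w$. Up to a term common to all strategies, its value is
$$\tfrac12\|y\|^2+\sum_E\psi(\langle y,v_E\rangle)\,\frac1N\sum_i\phi_E(z_i).$$
The maximum is $1/2+1/64$, attained at the vector $v_E$ indexed by the true dataset.

For a given strategy, let $E$ index the active term, or a fixed dataset if no term is active. Let $\widetilde P$ be uniform on the points of $E$ together with the origin. Let $\pi_i$ be the point mass at the point $y_i$ of this set nearest to $z_i$. Then $\pi_i\le2N\widetilde P$, and
$$\phi_E(z_i)=1-\|z_i-y_i\|\le\langle z_i,y_i\rangle.$$
By Lemma 4, the expected value of the strategy is at most $1/2+C\sqrt{T/T_*}+o(1)$.

*Item 3.* By Theorem 2, the attackers recover $\widehat P$ with probability $1-o(1)$. They then play $v_E$ for any ordering $E$ of the recovered records, which is optimal. The attack value is bounded, so the performance loss is $o(1)$. ∎
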